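# The Rate of the Shrinking Projection Method for Common Solutions in Finite Dimensions, with Applications

Claude

*Autonomous unpublished manuscript*

We study the speed of the shrinking projection method for an arbitrary family of quasi-nonexpansive mappings in $\mathbb R^d$ with a common fixed point at distance at most one from the starting point. For $d\ge3$, all but $O(\varepsilon^{-2+(2/3)^{d-2}})$ iterates are $\varepsilon$-fixed points of the whole family, whereas the standard bound is $O(\varepsilon^{-2})$. Examples with finite families of nonexpansive mappings show that the exponent $4/3$ for $d=3$ is optimal and that the gain over the exponent $2$ must decay exponentially in $d$. For $d\ge4$, our upper and lower exponents differ by at most $1/18$. The upper bound rests on a dimension reduction for nested convex sets. The same reduction shows that bounded sequences satisfying the usual sufficient decrease and relative error conditions for a proper lower semicontinuous convex function on $\mathbb R^d$ have finite length, without a Kurdyka–Łojasiewicz assumption.

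## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz. It is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for every $x\in C$ and every $p$ in its fixed point set $F(T)$. Given a bifunction $F$, a function $\varphi$, and a mapping $A$, the *generalized mixed equilibrium problem* asks for $x\in C$ with

$$F(x,y)+\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in C.\tag{1.1}$$

Under the assumptions recalled in Section 4.1, its solutions are the fixed points of a nonexpansive mapping. A search for common solutions of such problems is therefore a search for a point of $\Theta=\bigcap_iF(T_i)$.

In 2008, Takahashi, Takeuchi, and Kubota [1] proposed the shrinking projection method. Unlike the earlier hybrid methods of [2, 3], it keeps every half-space that it generates; see also [4]. In 2011, Jitpeera, Witthayarat, and Kumam [5] used it for two problems of type (1.1), two variational inequalities, and infinitely many nonexpansive mappings, each of which contributes a cut at every step. The core of their scheme starts from $x_0\in C_0=C$ and reads

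$$\begin{gathered}C_{n+1}=\{z\in C_n:\|T_ix_n-z\|\le\|x_n-z\|\ \text{for all }i\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{gathered}\tag{1.2}$$

These papers prove strong convergence and give no rate. Write

$$\rho_n=\sup_i\|x_n-T_ix_n\|.$$

If $\|x_0-p\|\le R$ for some $p\in\Theta$, the usual convergence proof yields $\sum_n\rho_n^2\le4R^2$. So at most $4R^2/\varepsilon^2$ iterates have $\rho_n\ge\varepsilon$. This is the same order as for Mann's iteration, which attains it on rotations of the plane, and it shows no benefit from storing the cuts. We know of no better general exponent for (1.2) in any dimension $d\ge3$. Faster rates are known for other algorithms, such as Halpern's iteration [6] and ellipsoid methods [7] for one mapping, and Halpern-type methods under error bounds [8].

In this paper we ask how much the stored cuts help. Let $N_d(\varepsilon)$ be the largest number of steps that (1.2) can need to reach $\rho_n<\varepsilon$, over all families of nonexpansive mappings in $\mathbb R^d$ with $R\le1$. For $d\le2$, it is $\varepsilon^{-1}$ up to a logarithmic factor. For $d\ge3$, we prove

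$$\varepsilon^{-\gamma_d+o(1)}\le N_d(\varepsilon)\le c_d\,\varepsilon^{-\beta_d}\qquad(\varepsilon\to0),\tag{1.3}$$

where

$$\beta_d=2-\Big(\frac23\Big)^{d-2},\qquad \gamma_d=\begin{cases}2-2^{-(d-2)/2},&d\text{ even},\\[2pt] 2-\frac23\,2^{-(d-3)/2},&d\text{ odd}.\end{cases}$$

| $d$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\gamma_d$ | $4/3$ | $3/2$ | $5/3$ | $7/4$ |
| $\beta_d$ | $4/3$ | $14/9$ | $46/27$ | $146/81$ |

Thus the exponent is below $2$ in every finite dimension, by an exponentially small margin. In $\mathbb R^3$ the best of the first $n$ residuals is $O(n^{-3/4})$, and the exponent $3/4$ is optimal. We do not determine the exact exponent for $d\ge4$, and we claim no rate for the last iterate. The lower bound uses a number of mappings that depends on $\varepsilon$. Three mappings suffice if one more dimension is allowed.

The main tool is Lemma 2.5. If each point of a path lies well outside the convex hull of the later points, then a controlled fraction of the points keep this property after a suitable projection that removes one dimension. The closest earlier work we know concerns the length of self-contracted curves [9, 10] and walks that avoid their convex hull [11]. The paths considered here need not be self-contracted. In Section 4 the same tool gives convergence of variable metric and block coordinate methods for convex minimization.

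## 2. Preliminaries

For a nonempty closed convex set $K$ and $z\in K$, we have

$$\langle P_Kx-x,z-P_Kx\rangle\ge0,\qquad\|z-P_Kx\|^2\le\|z-x\|^2-\|P_Kx-x\|^2.\tag{2.1}$$

The letters $c,c',c_d$ denote positive constants that may change from line to line. A *coordinate hyperplane* is a set on which one coordinate is constant. The first four lemmas are standard.

**Lemma 2.1** (Riesz [12]). *Given reals $v_1,\dots,v_N$, call $n$ a leader if $v_n+\dots+v_m<0$ for some $m\ge n$. The sum of $v_n$ over all leaders is at most zero.*

*Proof.* Take the first leader $n$ and the least corresponding $m$. Every index in $[n,m]$ is a leader, and the sum over this interval is negative. Repeat the argument to the right of $m$. □

**Lemma 2.2.** *Given finitely many positively weighted segments of length at least $\phi$ in $[-Q,Q]^r$, some coordinate hyperplane meets segments that carry at least the fraction $\phi/(2rQ)$ of the total weight.*

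*Proof.* The lengths of the $r$ coordinate projections of each segment add up to at least $\phi$. Average over the hyperplanes $\{\xi^i=t\}$ with $|t|\le Q$. □

**Lemma 2.3** (Kirszbraun [13]). *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.4** (Hilbert's curve, see [14]). *If $m$ is a power of two, the grid $\{0,\dots,m-1\}^2$ has an enumeration $\chi(0)=0,\chi(1),\dots,\chi(m^2-1)$ with $\|\chi(a)-\chi(a')\|^2\le20|a-a'|$.*

Indeed, consecutive aligned runs of $4^i$ indices fill adjacent squares of side $2^i$.

We now introduce the object on which the dimension reduction acts. A *chain* on $\mathbb R^r$, $r\ge0$, is a list of affine functions $\ell_1,\dots,\ell_{N+1}$, together with *witnesses* $\xi_n\in\mathbb R^r$ and *depths* $\delta_n>0$, such that

$$\ell_m(\xi_n)\ge\ell_n(\xi_n)+\delta_n,\qquad1\le n<m\le N+1.\tag{2.2}$$

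Let $z_n$ be the gradient of $\ell_n$, and put

$$S=\sum_{n=1}^N\delta_n,\qquad s_n=\|z_{n+1}-z_n\|,\qquad L=\sum_{n=1}^Ns_n.$$

**Lemma 2.5.** *Consider a chain on $\mathbb R^r$, $r\ge1$, with witnesses in $[-Q,Q]^r$. Let $0<\phi\le1$ and $8\phi L\le S$. There are a coordinate hyperplane $\Pi$ and a set $J\subset\{1,\dots,N\}$ with*

$$\sum_{n\in J}\delta_n\ge\frac{\phi S}{4r(Q+1)}$$

*such that the restrictions $\ell_n|_\Pi$, $n\in J\cup\{N+1\}$, form a chain with depths $\delta_n/2$ and witnesses in $\Pi\cap[-Q-1,Q+1]^r$.*

*Proof.* Apply Lemma 2.1 to $v_i=\delta_i/2-2\phi s_i$. The depths of the leaders add up to at most $4\phi L\le S/2$. Fix an index $n$ that is not a leader. Then

$$G_j:=\sum_{i=n}^{j-1}(\delta_i-2\phi s_i)\ge\frac{\delta_n}2,\qquad n<j\le N+1.$$

Set $G_n=0$, and let $B$ be the closed ball with center $\xi_n$ and radius $\phi$. We claim that some $\zeta\in\partial B$ satisfies

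$$\ell_j(\zeta)\ge\ell_n(\zeta)+\delta_n/2,\qquad\forall j>n.\tag{2.3}$$

Let $m$ be the first index after $n$ with $\xi_m\notin B$, and let $m=N+1$ if there is none. For $\zeta\in B$ and $n\le i<m$, inequality (2.2) gives $(\ell_{i+1}-\ell_i)(\zeta)\ge\delta_i-2\phi s_i$. Hence

$$\ell_j(\zeta)\ge\ell_n(\zeta)+G_j,\qquad\zeta\in B,\quad n\le j\le m.\tag{2.4}$$

If $m=N+1$, this proves the claim.

Otherwise, choose $\zeta=(1-\lambda)\xi_{m-1}+\lambda\xi_m\in\partial B$ with $\lambda\in[0,1]$. Note that $\lambda(\xi_m-\zeta)=-(1-\lambda)(\xi_{m-1}-\zeta)$. For $j>m$, inequalities (2.2) and (2.4) give

$$\begin{aligned}\ell_j(\zeta)&\ge(1-\lambda)\big[\ell_{m-1}(\xi_{m-1})+\delta_{m-1}\big]+\lambda\ell_m(\xi_m)\\&=(1-\lambda)\big[\ell_{m-1}(\zeta)+\delta_{m-1}+\langle z_{m-1}-z_m,\xi_{m-1}-\zeta\rangle\big]+\lambda\ell_m(\zeta)\\&\ge\ell_n(\zeta)+(1-\lambda)\big[G_{m-1}+\delta_{m-1}-2\phi s_{m-1}\big]+\lambda G_m\\&=\ell_n(\zeta)+G_m.\end{aligned}$$

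Together with (2.4), this proves (2.3).

Since the functions are affine, (2.3) holds on the whole segment $[\xi_n,\zeta]$, which has length $\phi$. Apply Lemma 2.2 to these segments, with weights $\delta_n$. □

**Lemma 2.6.** *Consider a chain on $\mathbb R^r$ with witnesses in $[-Q,Q]^r$. Suppose that $|\ell_m-\ell_n|\le\Omega$ on $[-Q-r,Q+r]^r$ for all $m,n$. The following hold with $c=c(r,Q)$.*

(1) *If $\Lambda\ge\max\{L,S\}$, then $(S/\Lambda)^{2^r}\le c\,\Omega/\Lambda$.*

(2) *Suppose that all depths equal $\varepsilon$, that $N\varepsilon^2\le V^2$, and that $\sum_k\|z_{n_{k+1}}-z_{n_k}\|^2\le V^2$ along every increasing sequence of indices. Then*
$$\big(N\varepsilon^2/V^2\big)^{(3/2)^r}\le c\,\Omega\varepsilon/V^2.$$

*Proof.* For $r=0$, summing (2.2) gives $S\le\Omega$, which is both assertions.

Let $r\ge1$. For (1), use Lemma 2.5 with $\phi=S/(8\Lambda)$. The new chain has total depth $S'$ with $S'/\Lambda\ge c'(S/\Lambda)^2$.

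For (2), note that $L\le V\sqrt N$, and use $\phi=\varepsilon\sqrt N/(8V)$. The new chain has $N'$ depths equal to $\varepsilon/2$, with $N'\varepsilon^2/V^2\ge c'(N\varepsilon^2/V^2)^{3/2}$.

Restriction to $\Pi$ projects the gradients orthogonally. So in both cases the new chain satisfies the hypotheses with $r-1$, $Q+1$, and the same $\Omega,\Lambda,V$. Induction on $r$ finishes the proof. □

## 3. Main Results

We begin with the upper bound. It does not depend on how the shrinking sets are produced.

**Theorem 3.1.** *Let $C_0\supset C_1\supset\cdots$ be closed convex subsets of $\mathbb R^d$. Suppose that $x_0\in C_0$ and that the sets have a common point $p$ with $\|p-x_0\|\le R$. Put $x_n=P_{C_n}x_0$. For $0<\varepsilon\le R/2$,*

$$\#\{n:\operatorname{dist}(x_n,C_{n+1})\ge\varepsilon\}\le\begin{cases}c\,(R/\varepsilon)\log(R/\varepsilon),&d=2,\\ c_d\,(R/\varepsilon)^{\beta_d},&d\ge3.\end{cases}$$

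*Proof.* Assume $x_0=0$. Write $t_n=\|x_n\|^2\le R^2$ and $\beta=2-(2/3)^{d-2}$, and let $E$ be the set of indices to be counted. By (2.1),

$$\langle x_n,x_m-x_n\rangle\ge0,\qquad\|x_m-x_n\|^2\le t_m-t_n,\qquad m\ge n.\tag{3.1}$$

In particular, $t_{n+1}-t_n\ge\varepsilon^2$ for $n\in E$, so $E$ is finite. Again by (2.1), each $n\in E$ has a unit vector $a_n$ with

$$\langle a_n,x_m-x_n\rangle\ge\varepsilon,\qquad m>n.\tag{3.2}$$

The proof has four steps. In the first three, we assume $\varepsilon\le1$ and count only

$$E_1=\{n\in E:1/2<\|x_n\|\le1\}.$$

For these indices put $\sigma_n=\operatorname{dist}(a_n,\mathbb Rx_n)\le1$.

*Step 1.* We show that at most $1+4/\varepsilon$ indices of $E_1$ have $\sigma_n\le\sqrt\varepsilon$.

Let $n$ be such an index, and let $m>n$ belong to $E_1$. Splitting $a_n$ along $x_n$ and $x_n^\perp$, we get from (3.1) and (3.2)

$$\varepsilon\le\|x_m\|-\|x_n\|+\sigma_n\|x_m-x_n\|\le(t_m-t_n)+\sqrt{\varepsilon(t_m-t_n)}.$$

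Hence $t_m-t_n\ge\varepsilon/4$, and the claim follows.

*Step 2.* Let $\sqrt\varepsilon\le\tau\le1$. Let $n_1<\dots<n_{q+1}$ be indices of $E_1$ with $\tau/2<\sigma_n\le\tau$ whose values $t_n$ lie in an interval of length $\tau^2$. We show that

$$q+1\le c_d(\tau^2/\varepsilon)^\beta.\tag{3.3}$$

We may assume $q\ge1$. In this step, $n<m$ range over the chosen indices. Put $e=x_{n_1}/\|x_{n_1}\|$. By (3.1), $\langle x_n,e\rangle\ge1/2$. Write

$$a_n=\mu_nx_n+b_n,\qquad b_n\perp e,\qquad|\mu_n|\le2.$$

The projection onto $e^\perp$ along $x_n$ has norm at most $3$, so $\sigma_n\le\|b_n\|\le3\sigma_n$. Define affine functions on $e^\perp\cong\mathbb R^{d-1}$ by

$$\ell_n(\xi)=\tau^{-2}t_n+\tau^{-1}\langle\xi,x_n\rangle.$$

For $1/2\le s\le1$, we have

$$\tau^2(\ell_m-\ell_n)(sb_n/\tau)\ge(2-s\mu_n)\langle x_n,x_m-x_n\rangle+s\langle a_n,x_m-x_n\rangle\ge\varepsilon/2.$$

Thus every point of the segment $\{sb_n/\tau:1/2\le s\le1\}$ is a witness of depth $\varepsilon'=\varepsilon/(2\tau^2)$. This segment has length at least $1/4$ and lies in the ball of radius $3$.

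By Lemma 2.2, one coordinate hyperplane meets $q'\ge q/(24d)$ of the first $q$ segments. Restricting the corresponding functions and $\ell_{n_{q+1}}$ to it gives a chain on $\mathbb R^{d-2}$ with $Q=3$.

By (3.1), the squared increments of the gradients add up to at most $1$ along every subsequence, and

$$|\ell_m(\xi)-\ell_n(\xi)|\le(1+\|\xi\|)\sqrt{t_m-t_n}\,/\tau.$$

This inequality gives both $\Omega\le c_d$ and $q'\varepsilon'^2\le16$. Lemma 2.6(2), with $V=4$ and $r=d-2$, now yields $q'\le c_d\varepsilon'^{-\beta}$. This proves (3.3).

*Step 3.* We count $E_1$.

Let $\tau$ run through the numbers $1,1/2,1/4,\dots$ that are at least $\sqrt\varepsilon$. For each $\tau$, divide $[0,1]$ into $\tau^{-2}$ equal intervals. Steps 1 and 2 give

$$\#E_1\le1+\frac4\varepsilon+c_d\,\varepsilon^{-\beta}\sum_\tau\tau^{2\beta-2}.$$

For $d\ge3$ we have $\beta>1$, and the sum is bounded. For $d=2$ it is at most $c\log(2/\varepsilon)$.

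*Step 4.* We count $E$.

By scaling, Step 3 applies to each shell $R_j/2<\|x_n\|\le R_j$ with $R_j=2^{-j}R\ge\varepsilon$, with $\varepsilon/R_j$ in place of $\varepsilon$. The resulting bounds decrease geometrically in $j$. All remaining indices have $\|x_n\|<\varepsilon$, and at most one of them belongs to $E$. Summation proves the theorem. □

**Corollary 3.2.** *Let $\{T_i\}$ be any family of quasi-nonexpansive self-mappings of $C\subset\mathbb R^d$, $d\ge3$, with a common fixed point within distance $R$ of $x_0$. For $0<\varepsilon\le R$, at most $c_d(R/\varepsilon)^{\beta_d}$ iterates of (1.2) have $\rho_n\ge\varepsilon$. In particular,*

$$\min_{k<n}\rho_k\le c_d\,R\,n^{-1/\beta_d}.$$

*Proof.* Every $C_n$ is closed and convex and contains $\Theta$. For $z\in C_{n+1}$ we have $\|x_n-T_ix_n\|\le2\|x_n-z\|$. Hence $\rho_n\le2\operatorname{dist}(x_n,C_{n+1})\le2R$, and Theorem 3.1 applies. □

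The same argument gives $N_1(\varepsilon)\le N_2(\varepsilon)\le c\,\varepsilon^{-1}\log(1/\varepsilon)$ for $\varepsilon\le1/2$. The mapping $x\mapsto x+\min\{\varepsilon,(1-x)_+\}$ with $x_0=0$ gives $N_1(\varepsilon)\ge1/\varepsilon$.

We turn to the lower bound. The next lemma converts a suitable path in $\mathbb R^{d-1}$ into a run of (1.2) in $\mathbb R^d$.

**Lemma 3.3.** *Let $g_0=0,g_1,\dots,g_N$ and $b_0,\dots,b_N\ne0$ be vectors of $\mathbb R^{d-1}$, and let $W>0$. Let $0=t_0<\dots<t_N$ satisfy $t_{n+1}-t_n\le\kappa$. Suppose that, for $n<m$,*

(i) $\|g_m-g_n\|^2\le t_m-t_n$,

(ii) $\|b_n-b_m\|^2\le2\langle b_n-b_m,g_m-g_n\rangle$,

(iii) $\langle b_n,g_m-g_n\rangle\ge2\|b_n\|^2+\|g_m-g_n\|/W$.

*Put $Y=\max\{2\sqrt{t_N},8\kappa W\}$. There are nonexpansive mappings $T_0,\dots,T_N$ of $\mathbb R^d$, with a common fixed point of norm at most $2Y$, for which (1.2) started at $0$ has $\rho_n\ge\|b_n\|$ for all $n<N$.*

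*Proof.* Put $x_n=(g_n,y_n)$, where $y_0=0$ and

$$y_n=\big(Y^2+2t_n-\|g_n\|^2\big)^{1/2}\ge Y,\qquad n\ge1.$$

For $1\le n<m$, we have

$$y_m-y_n=\frac{2(t_m-t_n)-\|g_m\|^2+\|g_n\|^2}{y_m+y_n}.$$

Since $\|g_n\|\le\sqrt{t_N}\le Y/2$, it follows that

$$|y_m-y_n|\le\sqrt{t_m-t_n},\qquad y_m-y_n\ge-\tfrac12\|g_m-g_n\|.\tag{3.4}$$

The second inequality also holds for $n=0$. The first gives $\|x_m-x_n\|^2\le2(t_m-t_n)=\|x_m\|^2-\|x_n\|^2$, that is,

$$\langle x_n,x_m-x_n\rangle\ge0.\tag{3.5}$$

Put $e_N=0$ and

$$e_j=\frac{2\langle x_{j+1},x_{j+1}-x_j\rangle}{\|x_{j+1}\|^2}\,x_{j+1},\qquad0\le j<N.$$

For $j<N$, this is a positive multiple of $x_{j+1}$. For $j\ge1$, we have $\|e_j\|\le4\kappa/Y\le1/(2W)$. Identify $b_n$ with $(b_n,0)$, and define $T_jx_n=x_n+v_{j,n}$, where

$$v_{j,n}=\begin{cases}b_n+e_j,&n<j,\\ e_j,&n=j,\\ 0,&n>j.\end{cases}$$

We claim that every cut made at $x_n$ contains all later points:

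$$2\langle v_{j,n},x_m-x_n\rangle\ge\|v_{j,n}\|^2,\qquad m>n.\tag{3.6}$$

For $n>j$ this is trivial. For $n=j$, the cut is

$$H_n=\{z:\langle x_{n+1},z-x_{n+1}\rangle\ge0\},$$

so (3.6) follows from (3.5). Let $n<j$. The last coordinate of $e_j$ is nonnegative, so (3.4) gives $\langle e_j,x_m-x_n\rangle\ge-\|g_m-g_n\|/W$. Moreover, (iii) implies $\|b_n\|\ge1/W\ge\|e_j\|$. By (iii), the left side of (3.6) is at least $4\|b_n\|^2\ge\|v_{j,n}\|^2$.

Nonexpansiveness of $T_j$ on a pair $x_n,x_m$ with $n<m$ means

$$\|v_{j,n}-v_{j,m}\|^2\le2\langle v_{j,n}-v_{j,m},x_m-x_n\rangle.$$

This follows from (ii) if $m<j$, from (iii) if $m=j$, and from (3.6) if $m>j$. Extend each $T_j$ by Lemma 2.3. All the mappings fix $x_N$, and $\|x_N\|\le2Y$.

By induction on $n<N$, the set $C_{n+1}$ contains $x_{n+1},\dots,x_N$ and lies in $H_n$. Hence $P_{C_{n+1}}0=x_{n+1}$. Finally, $\rho_n\ge\|T_Nx_n-x_n\|=\|b_n\|$. □

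In odd dimensions we also need a walk on the integers that moves slowly and visits its range evenly.

**Lemma 3.4.** *For each $\eta\in(0,1/3)$ there is $c$ with the following property. For every $M\ge1$ there are positive integers $m\le M^{1/3}$ and $A\in[M^{4/3-\eta}/c,\,M^{4/3}]$, and pairs $(k_a,u_a)\in\{0,\dots,m\}\times\mathbb R$, $0\le a<A$, starting at $(0,0)$, such that for $a<a'$,*

$$\begin{gathered}u_{a'}-u_a+\tfrac12|k_{a'}-k_a|^2\ge M^{-\eta}/c,\\ |k_{a'}-k_a|^2\le cM^\eta(a'-a),\qquad|u_{a'}-u_a|\le M^{1/3}+M(a'-a)/A.\end{gathered}\tag{3.7}$$

*Proof.* Consider pairs $(k,u)$ of continuous functions on an interval $[0,n]$, $n\in\mathbb N$, where $k(0)=0$ and $k$ has slope $1$ or $-1$ on each interval $[i,i+1]$. Call such a pair a *$\lambda$-path* if

$$u(a')-u(a)+\lambda|k(a')-k(a)|\ge\min\{a'-a,1\},\qquad a\le a'.\tag{3.8}$$

Call it a *$\lambda$-crossing of width $m$* if, in addition, $k(n)=m$, $0<k<m$ on $(0,n)$, and $|u|\le\lambda\min\{k,m-k\}$.

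*Step 1.* For each integer $b\ge2$, we construct a $3$-crossing $(K,U)$ of width $B=3b$ and duration $n_1=2b^2+3b$ in which $U$ is $2$-Lipschitz.

The function $K$ rises from $0$ to $b$, traverses $[b,2b]$ a total of $2b+1$ times in alternating directions, and then rises to $3b$. In the first phase put $U=-2K$, and in the last put $U=2(3b-K)$. In the middle phase, $U$ has slope $2$ for one unit of time after each of the $2b$ turns and is otherwise constant.

Let $[a,a']$ lie in the middle phase, and write $\Delta$ for increments over it. If it contains no turn in its interior, then $|\Delta K|=a'-a$. Otherwise let $a_*$ be the first such turn. If $a'\ge a_*+1$, then $\Delta U\ge2$. If not, then

$$\Delta U+|\Delta K|\ge2(a'-a_*)+(a_*-a)-(a'-a_*)=a'-a.$$

So (3.8) holds in the middle phase. For a general interval, time $p$ spent in the other two phases adds $-2p$ to $\Delta U$ and $p$ to $|\Delta K|$. This gives (3.8) with $\lambda=3$.

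*Step 2.* We substitute one path into another.

Let $(K,U)$ be any $3$-path with $U$ $2$-Lipschitz. Let $(k,u)$ be a $\lambda$-crossing of width $m$ and duration $n$, with $\lambda\ge1$. For $a=In+\sigma$, with $I$ an integer and $0\le\sigma\le n$, put

$$\tau=I+k(\sigma)/m,\qquad\tilde k(a)=mK(\tau),\qquad\tilde u(a)=2\lambda mU(\tau)+u(\sigma).$$

We show that $(\tilde k,\tilde u)$ is a $7\lambda$-path. For two times with the same $I$, inequality (3.8) holds with constant $5\lambda$, because $U$ is $2$-Lipschitz.

Suppose that $I<I'$. Then $m(\tau'-\tau)\ge m-k(\sigma)+k(\sigma')$, and therefore

$$|u(\sigma)|+|u(\sigma')|\le\lambda m\min\{\tau'-\tau,1\}.$$

Applying (3.8) to $(K,U)$, we obtain

$$\Delta\tilde u+6\lambda|\Delta\tilde k|\ge\lambda m\min\{\tau'-\tau,1\}\ge\min\{a'-a,1\}.$$

The last inequality is clear if $I'\ge I+2$. If $I'=I+1$, it follows from $m-k(\sigma)\ge\min\{n-\sigma,1\}$ and $k(\sigma')\ge\min\{\sigma',1\}$.

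If $(K,U)$ is a $3$-crossing of width $B$, then $(\tilde k,\tilde u)$ is a $7\lambda$-crossing of width $mB$, because $|u(\sigma)|\le\lambda\operatorname{dist}(\tilde k(a),m\mathbb Z)$.

*Step 3.* We iterate the substitution.

Choose $b$ so that $7\le B^\eta$, and let $J$ be maximal with $B^J\le M^{1/3}$. Start from $k(a)=a$, $u=0$ on $[0,1]$, and substitute $J$ times into the crossing of Step 1. The result is a crossing with

$$m=B^J,\qquad n=n_1^J\in[5^{-J}m^2,m^2],\qquad\lambda=7^J\le M^\eta.$$

Substitute this into the $3$-path of duration $m^2$ in which $K$ alternates between $0$ and $1$ and $U(a)=a$. Put $A=m^2n$, $k_a=\tilde k(a)$, and $u_a=\tilde u(a)/(14\lambda)$. Then $A$ lies in the stated range.

The first inequality of (3.7) follows from (3.8), since the $k_a$ are integers. The third follows from $|\tilde u(a)-2\lambda ma/n|\le3\lambda m$.

For the second, note that $\tilde k$ has oscillation $B^i$ on each interval $[In_1^i,(I+1)n_1^i]$ with $i\le J$. If $n_1^{i-1}\le a'-a\le n_1^i$, then $B^2\le5n_1$ gives

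$$|\Delta\tilde k|^2\le4B^{2i}\le4B^25^J(a'-a).$$

The final bound also holds for $a'-a\ge n$, since $0\le\tilde k\le m$. □

**Theorem 3.5.** *Let $d\ge3$ and $\gamma<\gamma_d$. For every sufficiently small $\varepsilon$, there is a finite family of nonexpansive mappings of $\mathbb R^d$, with a common fixed point in the unit ball, for which (1.2) started at $0$ has $\rho_n\ge\varepsilon$ for all $n\le\varepsilon^{-\gamma}$.*

*Proof.* We place the points $g_n$ on translates of a paraboloid. The idea of using many nearly flat caps comes from Nemirovski's examples for the cutting plane method; see [15, Section 3.3]. Here the order of the caps must also satisfy condition (i) of Lemma 3.3.

Fix a small $\eta>0$ and a large $M$. Constants depend only on $d$ and $\eta$.

*Step 1.* We construct a walk in $\mathbb Z^{d-2}\times\mathbb R$.

If $d$ is odd, put $\theta=2/3$ and take $A,k_a,u_a$, and $m_0=m$ from Lemma 3.4. If $d$ is even, put $\theta=1$, $A=\lfloor M\rfloor$, and $u_a=a$, and omit $k_a$ and the coordinate $k^0$ below. In both cases (3.7) holds, and $M^{2-\theta-\eta}/c\le A\le M^{2-\theta}$.

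Let $s=\lfloor(d-2)/2\rfloor$. For $1\le l\le s$, let $m_l$ be the largest power of two not exceeding $M^{\theta/2^{l+1}}$. Put $N+1=Am_1^2\cdots m_s^2$. Then

$$m_l\le M^{1/3},\qquad m_l^2\cdot Am_1^2\cdots m_l^2\le M^2,\qquad N\ge M^{\gamma_d-\eta}/c.\tag{3.9}$$

Let $\chi_l$ be the enumeration of Lemma 2.4 for $m_l$. Continue it to all nonnegative integers by listing the grid forward and backward alternately. The estimate in Lemma 2.4 remains true. For $0\le n\le N$ and $0\le l\le s$, put

$$a_l(n)=\Big\lfloor\frac{n}{m_{l+1}^2\cdots m_s^2}\Big\rfloor.$$

Define

$$u(n)=u_{a_0(n)},\qquad k^0(n)=k_{a_0(n)},\qquad k^l(n)=\chi_l(a_l(n))\quad(l\ge1).$$

Write $k=(k^0,\dots,k^s)\in\mathbb Z^{d-2}$, and let $\Delta$ denote increments from $n$ to $n'>n$. For some $\omega\in[M^{-\eta}/c,1/2]$,

$$\Delta u+\tfrac12\|\Delta k\|^2\ge\omega.\tag{3.10}$$

If $\Delta a_0>0$, this follows from (3.7). Otherwise $\Delta u=0$. At the first level $l$ with $\Delta a_l>0$, both indices lie in the same listing of the grid, so $\Delta k^l\ne0$.

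*Step 2.* We verify (ii) and (iii) of Lemma 3.3.

Evaluating $u$ and $k$ at $n$, define vectors of $\mathbb R^{d-1}$ by

$$g_n=\big(u+\|k\|^2,\ m_0k^0,\dots,m_sk^s\big),\qquad\nu_n=\Big(1,-\frac{2k^0}{m_0},\dots,-\frac{2k^s}{m_s}\Big).$$

Then $1\le\|\nu_n\|^2\le4d$, and

$$\Gamma:=\langle\nu_n,\Delta g\rangle=\Delta u+\|\Delta k\|^2\ge\omega+\tfrac12\|\Delta k\|^2.\tag{3.11}$$

Put $b_n=\mu\nu_n$ with $\mu=\omega/(16d)$. Condition (ii) follows from $-\langle\Delta\nu,\Delta g\rangle=2\|\Delta k\|^2$ and $\|\Delta\nu\|^2\le4\|\Delta k\|^2$.

Since $\Delta k$ has integer coordinates,

$$\|\Delta g\|\le|\Delta u|+3\sum_lm_l\|\Delta k^l\|_1\le9M^{1/3}\Gamma.\tag{3.12}$$

Also $2\|b_n\|^2\le\mu\omega/2\le\mu\Gamma/2$. Hence (iii) holds with $W=18M^{1/3}/\mu\le cM^{1/3+\eta}$.

*Step 3.* We verify (i) and conclude.

We have $\Delta a_0/A\le1/A+(n'-n)/N$ and $M/A\le c$. Also $\Delta u=0$ when $\Delta a_0=0$. So (3.7) gives

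$$|\Delta u|^2\le cM^{2/3}\Delta a_0+cM^2(n'-n)/N.$$

By the first inequality in (3.12), together with (3.7) and Lemma 2.4, condition (i) holds for

$$t_n=c\Big(\frac{M^2n}N+M^{2/3+\eta}a_0(n)+\sum_{l=1}^sm_l^2a_l(n)\Big).$$

From (3.9) and $\gamma_d\ge4/3$, we get $t_N\le cM^{2+\eta}$ and $t_{n+1}-t_n\le cM^{2/3+\eta}$. Thus $Y\le cM^{1+2\eta}$ in Lemma 3.3, while $\|b_n\|\ge M^{-\eta}/c$.

After dividing all lengths by $2Y$, we obtain a common fixed point in the unit ball and

$$\rho_n\ge M^{-1-3\eta}/c\qquad\text{for all }n<M^{\gamma_d-\eta}/c.$$

Choose $\eta$ so that $(\gamma_d-\eta)/(1+3\eta)>\gamma$, and choose $M$ so that $cM^{1+3\eta}=1/\varepsilon$. □

Corollary 3.2 and Theorem 3.5 prove (1.3).

**Corollary 3.6.** *The conclusion of Theorem 3.5 holds for a family of three nonexpansive mappings of $\mathbb R^{d+1}$.*

*Proof.* Take the points $x_n$ and the mapping $T_N$ from the proof of Lemma 3.3. Put $\pi_j(x)=\langle x_{j+1},x_{j+1}-x\rangle$. Then $\pi_n(x_n)>0$, and $\pi_j(x_n)\le0$ for $j<n$. For small $q>0$, let

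$$D_\pm=\{(x,v)\in\mathbb R^d\times\mathbb R:\ \pm v\ge q^{j+1}\pi_j(x),\ 0\le j<N\}.$$

As $q\to0$, the projection of $(x_n,0)$ onto the half-space with index $n$ is

$$\big(x_n+O(q^{2n+2}),\ \pm q^{n+1}\pi_n(x_n)(1+o(1))\big).$$

For small $q$, this point satisfies all the other inequalities. So the nonexpansive reflection $2P_{D_\pm}-I$ generates exactly this half-space as its cut at $(x_n,0)$.

The two cuts contain all later points $(x_m,0)$, and together they imply $\pi_n(x)\le0$. Hence, for the two reflections and the mapping $(x,v)\mapsto(T_Nx,v)$, the iterates are $(x_n,0)$. The point $(x_N,0)$ is fixed by all three, and $\rho_n\ge\|b_n\|$ for $n<N$. The rest is as in Theorem 3.5. □

## 4. Some Applications

### 4.1. Equilibrium and Complementarity Problems

Let $C\subset\mathbb R^d$ be nonempty, compact, and convex, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $F:C\times C\to\mathbb R$ satisfy $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. Assume that $F$ is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$. For $r>0$ and $x\in\mathbb R^d$, there is a unique $u=T_r^{(F,\varphi)}x\in C$ with

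$$F(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\qquad\forall y\in C,$$

and $T_r^{(F,\varphi)}$ is firmly nonexpansive [5, Lemma 2.3].

If $A$ is $\alpha$-inverse-strongly monotone and $r\le2\alpha$, then $T_r^{(F,\varphi)}(I-rA)$ is nonexpansive, and its fixed points are the solutions of (1.1). For $F=0$ and $\varphi=0$, this mapping is $P_C(I-rA)$, and $C$ may be unbounded. When $C$ is a cone, its fixed points solve the complementarity problem for $A$. Corollary 3.2 therefore gives the following.

**Corollary 4.1.** *Let $d\ge3$, and consider any family of such problems on $C$ with a common solution within distance $R$ of $x_0$. Run (1.2) with $T_i=T_{r_i}^{(F_i,\varphi_i)}(I-r_iA_i)$, where $0<r_i\le2\alpha_i$. Then*

$$\min_{k<n}\ \sup_i\|x_k-T_ix_k\|\le c_d\,R\,n^{-1/\beta_d}.$$

Theorem 3.1 also applies to scheme (3.1) of [5] as it stands. In the notation of that paper, inserting $z=P_{C_{n+1}}x_n$ into the cuts gives

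$$\|x_n-y_{n,i}\|\le2\operatorname{dist}(x_n,C_{n+1})+c\sqrt{\alpha_{n,i}},$$

where $c$ depends on the data but not on $n$ or $i$.

### 4.2. Optimization Problem

The first part of Lemma 2.6 gives an inequality for arbitrary polygonal paths.

**Theorem 4.2.** *Let $x_1,\dots,x_{N+1}\in\mathbb R^d$ have diameter $D>0$, and put $L=\sum_n\|x_{n+1}-x_n\|$. Then*

$$\sum_{n=1}^N\operatorname{dist}\big(x_n,\operatorname{conv}\{x_{n+1},\dots,x_{N+1}\}\big)\le c_d\,D^{\vartheta}L^{1-\vartheta},\qquad\vartheta=2^{1-d}.$$

*Proof.* Let $\delta_n$ denote the distances on the left, so that $\sum\delta_n\le L$. If $\delta_n>0$, choose a unit vector $a_n$ with $\langle a_n,x_m-x_n\rangle\ge\delta_n$ for all $m>n$.

Sort these indices into $2d$ classes by the position and sign of a coordinate of $a_n$ of largest modulus. In one class, after permuting coordinates and changing a sign, $a_n/a_n^d=(\xi_n,1)$ with $\xi_n\in[-1,1]^{d-1}$. The functions $\ell_n(\xi)=\langle(\xi,1),x_n\rangle$ for this class, followed by $\ell_{N+1}$, form a chain with depths $\delta_n$ and $\Omega\le c_dD$. Apply Lemma 2.6(1) with $\Lambda=L$, and add over the classes. □

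Attouch, Bolte, and Svaiter [16] showed that many descent methods satisfy the following conditions for some $a,b>0$:

(H1) $f(x_{n+1})+a\|x_{n+1}-x_n\|^2\le f(x_n)$;

(H2) some $w_{n+1}\in\partial f(x_{n+1})$ satisfies $\|w_{n+1}\|\le b\|x_{n+1}-x_n\|$.

Their convergence theorem assumes the Kurdyka–Łojasiewicz inequality, which can fail for smooth convex functions on the plane [17]. For convex functions, that assumption is unnecessary.

**Theorem 4.3.** *Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, and convex. Let $\{x_n\}_{n\ge1}\subset\operatorname{dom}f$ satisfy (H1) and (H2) and have finite diameter $D$. Then*

$$\sum_n\|x_{n+1}-x_n\|\le c_d\,(1+b/a)^{2^{d-1}}D,$$

*and $\{x_n\}$ converges to a minimizer of $f$.*

*Proof.* The length bound is trivial if $D=0$. Otherwise fix a large $N$, put $s_n=\|x_{n+1}-x_n\|$, and use $L$ and $\delta_n$ from Theorem 4.2. For $2\le n\le N$ and $z\in\operatorname{conv}\{x_{n+1},\dots,x_{N+1}\}$, convexity gives

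$$as_n^2\le f(x_n)-f(z)\le\langle w_n,x_n-z\rangle\le bs_{n-1}\|x_n-z\|.$$

Thus $s_n^2\le(b/a)s_{n-1}\delta_n$, and so $2s_n\le s_{n-1}+(b/a)\delta_n$. Summing and using Theorem 4.2, we obtain

$$L\le2D+(b/a)\,c_dD^\vartheta L^{1-\vartheta}.$$

Hence $L\le\max\{4,(2c_db/a)^{1/\vartheta}\}D$, independently of $N$.

It follows that $x_n\to\bar x$ for some $\bar x$, and that $w_n\to0$. The graph of $\partial f$ is closed, so $0\in\partial f(\bar x)$. □

### 4.3. Minimization Problem

Split $x\in\mathbb R^d$ into blocks $x^1,\dots,x^q$, and let

$$f(x)=h(x)+\sum_{i=1}^q\psi_i(x^i).$$

Here $h$ is convex with $\lambda$-Lipschitz gradient, and each $\psi_i$ is proper, lower semicontinuous, and convex. Starting in $\operatorname{dom}f$, update the blocks $i=1,\dots,q$ in turn by

$$x_{n+1}^i=\operatorname*{argmin}_y\Big\{\psi_i(y)+\langle\nabla_ih(x_{n,i}),y\rangle+\tfrac12\langle M_{n,i}(y-x_n^i),y-x_n^i\rangle\Big\},\tag{4.1}$$

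where $x_{n,i}=(x_{n+1}^1,\dots,x_{n+1}^{i-1},x_n^i,\dots,x_n^q)$.

For one block and the Euclidean metric, finite length of the iterates for suitable step sizes follows from self-contractedness [18]. The variable metric theorem of [19] requires a summable control on the change of the metric. The next result allows the metrics to change arbitrarily within fixed bounds.

**Corollary 4.4.** *Suppose that the set of minimizers of $f$ is nonempty and bounded. Let the $M_{n,i}$ be arbitrary symmetric matrices with eigenvalues in $[\underline m,\overline m]$, where $\underline m>\lambda/2$. Then the sequence (4.1) has finite length and converges to a minimizer of $f$.*

*Proof.* Put $\Delta^i=x_{n+1}^i-x_n^i$. Optimality in (4.1) means

$$v^i:=-\nabla_ih(x_{n,i})-M_{n,i}\Delta^i\in\partial\psi_i(x_{n+1}^i).$$

By the subgradient inequality and the Lipschitz continuity of $\nabla h$, the update of block $i$ lowers $f$ by at least $(\underline m-\lambda/2)\|\Delta^i\|^2$. This gives (H1).

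The vector $w_{n+1}=\nabla h(x_{n+1})+(v^1,\dots,v^q)$ gives (H2) with $b=\lambda\sqrt q+\overline m$. The sublevel sets of $f$ are bounded, so Theorem 4.3 applies. □
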